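# Nearly Sharp Disjoint Decompositions for Gaussian Metropolis Algorithms on $\mathbb R^d$ with Log-Lipschitz Targets and Small Steps

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how accurate the disjoint decomposition bounds of Martin and Randall and of Jerrum et al. can be for a random walk Metropolis algorithm on $\mathbb R^d$, if we may choose any pieces of bounded diameter. For $N(0,\sigma^2I)$ increments, boxes give bounds of at most $2^{-d}$. We construct a partition into pieces of diameter $O(\sigma d\log d)$, not necessarily connected, for which both bounds are within a factor $O(\log^3d)$ of the true spectral gap. The same partition works for every target whose log-density is $L$-Lipschitz with $\sigma L\le c\,d^{-1/2}\log^{-3/2}(3d)$. We also show that, for any increment density and any partition into pieces of uniformly bounded diameter, the worst-case probability of proposing an escape is at least $d/(d+1)$. This constant is sharp for spherically symmetric increments.

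*Key words and phrases:* Metropolis algorithm, spectral gap, decomposition, tiling, Poincaré inequality.

*2020 Mathematics Subject Classification:* Primary 60J05; secondary 65C05, 52C17.

## 1 Introduction

Madras and Yuen [11] extended the disjoint decomposition theorem of Martin and Randall [12] to countably many pieces and compared it with that of Jerrum et al. [8]. For a random walk Metropolis algorithm on the line, they use intervals as long as the range of the proposal. They observe that the escape probability is then at most $1/2$, which favours the second theorem.

In this paper we ask what should replace these intervals in $\mathbb R^d$, and how much the best choice loses. Theorem 2.1 identifies $d/(d+1)$ as the analogue of the constant $1/2$. Boxes, the obvious analogue of intervals, give exponentially small bounds. Our main result, Theorem 2.2, shows that a suitable partition loses only a factor $O(\log^3d)$. It applies to Gaussian increments and log-Lipschitz targets, under an upper bound on the step size. Section 3 contains its proof. Section 4 shows that the diameter, restriction gaps and step size in that theorem are optimal up to logarithmic factors.

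### 1.1 Spectral Gaps and Decomposition Bounds

Let $\pi$ be a positive probability density on $\mathbb R^d$ and $q$ a symmetric probability density. Write $Q(x,dy)=q(y-x)\,dy$, and let $P$ be the Metropolis chain with proposal $Q$ and target $\pi$. Then

$$\operatorname{Gap}(P)=\inf_f\frac{\frac12\iint m(x,y)(f(x)-f(y))^2\,dx\,dy}{\operatorname{Var}_\pi f},\qquad m(x,y):=q(x-y)\min\{\pi(x),\pi(y)\},$$

where $f$ ranges over the nonconstant elements of $L^2(\pi)$.

Let $\{A_i\}$ be a countable partition of $\mathbb R^d$ into sets of positive measure. We call it *bounded* if $\sup_i\operatorname{diam}A_i<\infty$. The restriction chain $P_{[A_i]}$ is $P$ on $A_i$ with all exits rejected. The projection chain is $\bar P(i,j)=\pi(A_i)^{-1}\int_{A_i}P(x,A_j)\pi(x)\,dx$. Its gap is the infimum above, taken over functions that are constant on each piece. Put

$$\lambda=\inf_i\operatorname{Gap}(P_{[A_i]}),\qquad\bar\lambda=\operatorname{Gap}(\bar P),\qquad\gamma=\sup_i\operatorname*{ess\,sup}_{x\in A_i}P(x,A_i^c).$$

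In the form given in [11, Theorems 2.1 and 2.2], the two decomposition theorems bound $\operatorname{Gap}(P)$ from below by

$$\delta_{\rm MnR}=\frac{\lambda\bar\lambda}{3}\qquad\text{and}\qquad\delta_{\rm JSTV}=\min\Big\{\frac{\bar\lambda}{3},\frac{\lambda\bar\lambda}{3\gamma+\bar\lambda}\Big\}.$$

For positive semidefinite $P$, the first bound improves to $\lambda\bar\lambda/2$.

Testing with indicators of sets of small measure gives

$$\operatorname{Gap}(P_{[A]})\le\operatorname*{ess\,inf}_{x\in A}P(x,A\setminus\{x\})\le\operatorname*{ess\,inf}_{x\in A}Q(x,A).\tag{1}$$

In particular $\lambda\le1$. Since also $\bar\lambda\le2$ and $\gamma\le1$, all three bounds lie between $\lambda\bar\lambda/5$ and $\lambda$.

Let $C_\pi\in(0,\infty]$ be the least constant such that $\operatorname{Var}_\pi f\le C_\pi\int|\nabla f|^2\pi$ for all bounded Lipschitz $f$. Throughout, $\Lambda=\log(3d)$, and $Z$ is a standard Gaussian vector. The letters $c$ and $C$ denote positive absolute constants that may change from line to line.

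## 2 Decompositions into Bounded Pieces

We begin with an obstruction that holds for every increment density.

**Theorem 2.1 (Escape Probabilities).** *For every bounded partition of $\mathbb R^d$,*

$$\sup_i\operatorname*{ess\,sup}_{x\in A_i}Q(x,A_i^c)\ge\frac d{d+1}.\tag{2}$$

*Consequently $\lambda\le1/(d+1)$ and $\gamma\ge d/(d+1)-r$, where $r$ is the essential supremum of the rejection probability of $P$. If $q$ is spherically symmetric, the infimum of the left side of (2) over bounded partitions is $d/(d+1)$.*

**Proof.** The functions $\varphi_i(x)=Q(x,A_i)$ sum to one. They are equicontinuous, because translation is continuous in $L^1$. The open sets $O_i=\{\varphi_i>1/(d+1)\}$ have uniformly bounded diameters, and no point lies in more than $d$ of them.

Lebesgue's covering theorem [7, Theorem IV 2] says that if finitely many open sets cover a $d$-cube, and none of them meets two opposite faces, then some point lies in $d+1$ of them. By compactness, the $O_i$ therefore fail to cover a large cube. So there is an $x_0$ with $\sup_i\varphi_i(x_0)\le1/(d+1)$. Equicontinuity near $x_0$ gives (2). The bound on $\lambda$ follows from (1), and the bound on $\gamma$ from $P(x,A_i^c)\ge Q(x,A_i^c)-r$.

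For sharpness, tile $\mathbb R^d$ by regular permutohedra, the Voronoi cells of the lattice $A_d^*$ [4, Chapter 21]. Exactly $d+1$ tiles meet at each vertex, and all vertex cones are congruent. So each cone has solid angle fraction $1/(d+1)$.

By compactness there is an $s>0$ such that, for every $x$ in a tile $A$, the facet hyperplanes within distance $s$ of $x$ pass through a common vertex of $A$. If $\mathcal C$ is the cone at that vertex, then $x+(\mathcal C\cap B(0,s))\subset A$. After dilating the tiling by $t$, we get $Q(x,A)\ge Q(0,B(0,ts))/(d+1)$ for every tile $A$ and all $x\in A$. Let $t\to\infty$. ∎

Thus a factor of order $d$ is always lost in $\lambda$. Our main theorem shows that, under its hypotheses, little more need be lost, and that the projection chain can recover this factor.

**Theorem 2.2 (A Nearly Sharp Decomposition).** *Let $d\ge1$ and let $q$ be the $N(0,\sigma^2I)$ density. There is a partition of $\mathbb R^d$, depending only on $d$ and $\sigma$, with the following properties. Each piece is a finite union of boxes and has diameter at most $C\sigma d\Lambda$. Whenever $\log\pi$ is $L$-Lipschitz and*

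$$\sigma L\le c\,d^{-1/2}\Lambda^{-3/2},\tag{3}$$

*we have*

$$\text{(a)}\ \ \lambda\ge\frac{c}{d\Lambda^4},\qquad\text{(b)}\ \ \bar\lambda\ge c\,d\Lambda\,\frac{\sigma^2}{C_\pi},\qquad\text{(c)}\ \ \operatorname{Gap}(P)\le C\,\frac{\sigma^2}{C_\pi}.$$

*In particular,*

$$\min\{\delta_{\rm MnR},\delta_{\rm JSTV}\}\ge\frac{c}{\log^3(3d)}\operatorname{Gap}(P).$$

**Remarks.** The target need not be log-concave or unimodal. The pieces are not claimed to be connected, and we do not know whether the logarithmic loss can be removed.

Later work on decomposition has refined the inequalities for a given partition [14], replaced partitions by mixtures [6, 16], and unified the known theorems [15]. To our knowledge, the best choice of a bounded partition has not been studied. The order of $\operatorname{Gap}(P)$ itself is not our subject. It can be approached directly from a Poincaré inequality; see [10, 18].

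The closest geometric results concern rounding. The spherical cubes of Kindler et al. [9] tile space and have the surface area of a ball up to a constant. This controls the *average* escape probability. Secluded partitions [17] control the *number* of pieces near each point. Neither property yields a spectral gap for every piece, which by (1) is destroyed by a single bad corner. The topological argument in Theorem 2.1 is of the kind used in [17] and, for stability of learning algorithms, in [2].

## 3 Proof of Theorem 2.2

We start from the Voronoi cells of an economical covering by balls, and round off their corners to obtain convex *cores*. The space near the corners is then shared among the cores, according to where a short random walk ends. This gives a partition of unity, which we turn into a partition by slicing small cubes.

### 3.1 The Centres

The first lemma is a variant of the covering theorem of Erdős and Rogers [5].

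**Lemma 3.1.** *There is an absolute constant $C_0\ge2$ such that, with $N=C_0d\Lambda$, some countable set $\{c_i\}\subset\mathbb R^d$ has these properties:*

1. *$|c_i-c_j|\ge1/2$ for $i\ne j$;*
2. *$\rho(x):=\min_i|x-c_i|\le1$ for all $x$;*
3. *every ball of radius $R\ge1$ contains at most $NR^d$ of the $c_i$.*

**Proof.** For bounded $d$, a maximal $1$-separated set will do. So let $d$ be large. Put $n=100d\Lambda$ and let $\omega$ be the volume of the unit ball.

On the torus $\mathbb T=\mathbb R^d/(10d\,\mathbb Z)^d$, draw $M$ independent uniform points, where $n\le M\omega/|\mathbb T|\le2n$. Accept each point in turn if it is at distance at least $1/2$ from all points accepted earlier.

Take a grid of mesh $d^{-2}$. It has $(10d^3)^d$ points and comes within $1/d$ of every point of $\mathbb T$. Let $E$ be the event that $B(z,R)$ contains at most $6nR^d$ drawn points, for every grid point $z$ and every $R=1+k/d$ with $0\le k\le d^2$. By Chernoff's bound, each of these conditions fails with probability at most $e^{-2n}$.

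Fix a grid point $z$. As long as the points drawn so far satisfy these conditions, they exclude from $B(z,1-1/d)$ a volume of at most
$$6n(3/2+1/d)^d2^{-d}\omega\le\omega/8.$$
This ball has volume at least $\omega/4$. So the probability that $E$ holds and the ball receives no accepted point is at most $(1-\omega/(8|\mathbb T|))^M\le e^{-n/8}$. By a union bound, with positive probability $E$ holds and every such ball receives an accepted point.

Extend the accepted set periodically. Properties 1 and 2 hold, and balls of radius $R\in[1,d]$ contain at most $6e^2nR^d$ points. For $R>d$, integrating the bound for unit balls gives at most $6e^2n(R+1)^d\le6e^3nR^d$ points. ∎

The shell $1+k/d<|x-c_j|\le1+(k+1)/d$ contains at most $Ne^{k+1}$ centres. Summing over the unit ball and these shells, we get for $b\ge d$

$$\sum_je^{-b|x-c_j|^2}\le Ne^{-b\rho(x)^2}\Big(1+\sum_{k\ge0}e^{k+1}e^{-2k}\Big)\le6Ne^{-b\rho(x)^2}.\tag{4}$$

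We fix the parameters

$$T=\lceil C_1\Lambda\rceil,\qquad\alpha=1/T,\qquad\varepsilon=10^{-4}/N,\qquad\beta=C_2d\Lambda.$$

Theorem 2.2 is invariant under scaling, so **we assume $\sigma=1/\beta$**. Condition (3) then reads

$$L\le c_0\sqrt{d/\Lambda}.\tag{5}$$

The absolute constants are chosen in this order: $C_1$ large, then $C_2$ large, then $c_0\le1$ small. Note that $\log(dN)\le C\Lambda$.

Define

$$a_i(x)=\frac{e^{-\beta|x-c_i|^2}}{\sum_je^{-\beta|x-c_j|^2}},\qquad\bar c=\sum_ia_ic_i,\qquad\Gamma=\sum_ia_i(c_i-\bar c)(c_i-\bar c)^{\mathsf T}.$$

Then $\nabla a_i=2\beta a_i(c_i-\bar c)$ and $\nabla\bar c=2\beta\Gamma$. By (4),
$$\sum_ja_je^{(\beta-d)(|x-c_j|^2-\rho^2)}\le6N,$$
so Jensen's inequality gives

$$|x-\bar c|^2+\operatorname{tr}\Gamma=\sum_ja_j|x-c_j|^2\le1+\frac{\log6N}{\beta-d}\le2.\tag{6}$$

### 3.2 The Cores

Let $K_i=\{a_i\ge1/2\}$. These sets are disjoint. Each $K_i$ lies in the Voronoi cell $V_i$ of $c_i$, and hence in $B(c_i,1)$.

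**Lemma 3.2.** *Each $K=K_i$ is convex, and:*

*(i) $Q(x,K)\ge\kappa_0$ for all $x\in K$, where $\kappa_0>0$ is absolute;*

*(ii) the uniform distribution on $K$ has Poincaré constant $C_K\le C\Lambda/d$.*

**Proof.** Translate so that $c_i=0$. Then $K=\{H\le1\}$ for the convex function
$$H(x)=\sum_{j\ne i}e^{\beta(2x\cdot c_j-|c_j|^2)}.$$
By separation and (4),
$$\sum_{j\ne i}e^{-\beta|c_j|^2/2}\le6Ne^{-(\beta/2-d)/4}\le e^{-\beta/16}.$$
For $4/\beta\le s<1$, Hölder's inequality therefore gives

$$\mathbb E\,H((1-s)x+\sigma Z)=\sum_{j\ne i}e^{(1-s)\beta(2x\cdot c_j-|c_j|^2)}e^{-(s\beta-2)|c_j|^2}\le H(x)^{1-s}e^{-s\beta/16}.\tag{7}$$

(i) Take $x\in K$, $s=16/\beta$ and $x'=(1-s)x$. By (7) and Markov's inequality, $Q(x',K)\ge1/2$. By Cauchy–Schwarz, $Q(x',K)^2\le e^{|x-x'|^2/\sigma^2}Q(x,K)$. Since $|x-x'|\le16\sigma$, this proves (i).

(ii) We first show that $|K|\ge e^{-C\Lambda}|B(0,1)|$. On $V_i$ we have $H\le6N$, by (4). Take $s=16\log(6N)/\beta\le1/(2d)$. Then (7) and Jensen's inequality give $(1-s)V_i\subset K$. So $|K|\ge|V_i|/2$.

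Put $p=1+32\log(8dN)/d$. A cap of the unit ball at height $h$ lies in a ball of radius $\sqrt{1-h^2}$. Hence the fraction of $B(0,p^{-1/2})$ that is closer to $c_j$ than to $0$ is at most

$$\Big(1-\frac{p|c_j|^2}4\Big)_+^{d/2}\le\Big(1-\frac{|c_j|^2}4\Big)_+^{pd/2}\le\frac1{8dN}\Big(1-\frac{|c_j|^2}4\Big)_+^{d/2}.$$

The last step uses $|c_j|\ge1/2$. Since $R^2(1-R^2/4)\le1$, summation over shells gives
$$\sum_j(1-|c_j|^2/4)_+^{d/2}\le N+edN\le4dN.$$
So $V_i$ contains half of $B(0,p^{-1/2})$. As $p^{-d/2}\ge(8dN)^{-16}$, the volume bound follows.

A $1$-Lipschitz function on the unit ball differs from its median by more than $t$ on a fraction at most $Ce^{-cdt^2}$ of the ball. Every $1$-Lipschitz function on $K$ extends to the ball. By the volume bound, its variance on $K$ is therefore at most $C\Lambda/d$. A theorem of E. Milman [13, Theorem 1.5] bounds the Poincaré constant of a convex body by $C\sup_f(\mathbb E|f-\mathbb Ef|)^2$, where $f$ ranges over $1$-Lipschitz functions. This proves (ii). ∎

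Put $\psi_i=(2a_i-1)_+^2\le1_{K_i}$. Let $I(x)=\{i:|x-c_i|\le1+1/d\}$, so that $|I(x)|\le eN$. The next lemma says that from *every* starting point, a short walk is likely to end in one of these few cores. The integration by parts is a standard device for Gibbs weights; see [3].

**Lemma 3.3.** *For all $x$ and all integers $T\le t\le2T$, we have $\sum_{i\in I(x)}Q^t\psi_i(x)\ge1/2$.*

**Proof.** Translate so that $x=0$. Put $\tau=\sigma\sqrt t$, $\kappa=1-\sum_ja_j^2$, and
$$\Phi(y)=\log\sum_je^{\beta(2y\cdot c_j-|c_j|^2)}.$$
The function $\Phi$ is convex, and
$$\Delta\Phi=2\beta^2\sum_{j,k}a_ja_k|c_j-c_k|^2\ge\beta^2\kappa/2.$$
Gaussian integration by parts, justified by (6), and convexity give

$$\frac t2\,\mathbb E\kappa(\tau Z)\le\mathbb E[\tau Z\cdot\nabla\Phi(\tau Z)]\le\mathbb E\Phi(2\tau Z)-\mathbb E\Phi(\tau Z)\le\mathbb E\Phi(2\tau Z)+\beta\rho(0)^2.$$

Let $b=\sqrt\Lambda/\tau=\beta\sqrt{\Lambda/t}$. Then $d+8\Lambda\le b\le\beta$. By monotonicity of $\ell^p$ norms, Jensen's inequality and (4),

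$$\mathbb E\Phi(2\tau Z)\le\frac\beta b\log\sum_je^{-(b-8\Lambda)|c_j|^2}\le\sqrt{t/\Lambda}\,(\log6N+8\Lambda)-\beta\rho(0)^2.$$

Thus $\mathbb E\kappa(\tau Z)\le2(\log6N+8\Lambda)/\sqrt{t\Lambda}\le1/16$ when $C_1$ is large. Since $\max_ja_j\ge1-\kappa$, we have $\sum_j\psi_j\ge1-4\kappa$. Hence $\sum_jQ^t\psi_j(0)\ge3/4$.

Finally, $K_j\subset B(c_j,1)$. So the indices outside $I(0)$ contribute at most
$$\sum_{k\ge1}Ne^{k+1}\exp\big(-k^2/(2d^2\tau^2)\big).$$
Since $1/(d^2\tau^2)\ge C_2^2\Lambda/(4C_1)$, this is at most $1/4$ when $C_2$ is large. ∎

### 3.3 The Partition

Let $\nu=\sum_{t\ge0}\alpha(1-\alpha)^tQ^t(0,\cdot)$, the law of the proposal walk at a geometric time. Define

$$F_i=\nu*\psi_i,\qquad v_i=(F_i-\varepsilon)_+,\qquad w_i=(\sqrt{F_i}-\sqrt\varepsilon)_+^2\le v_i.$$

Clearly $\sum_iF_i\le1$. If $|x-c_i|>2$, Chebyshev's inequality gives $F_i(x)\le T\sigma^2<\varepsilon$. So $v_i$ is supported in $B(c_i,2)$.

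The times $T\le t\le2T$ have total weight at least $3/16$. Lemma 3.3 and Cauchy–Schwarz thus give

$$\sum_iw_i(x)\ge\sum_{i\in I(x)}\big(F_i-2\sqrt{\varepsilon F_i}\big)\ge\frac3{32}-2\sqrt{e\varepsilon N}\ge\frac1{20}.\tag{8}$$

We obtain a partition of unity

$$u_i=\frac{1_{K_i}+v_i}{\sum_j(1_{K_j}+v_j)},\qquad\tfrac12(1_{K_i}+v_i)\le u_i\le20\,(1_{K_i}+v_i).\tag{9}$$

Divide $\mathbb R^d$ into cubes of diameter $\delta\le1$. Cut each cube $S$ into finitely many parallel slabs, of volumes $\int_Su_i$. Let $A_i$ be the union of the slabs with index $i$. This is our partition. Each $A_i$ is a finite union of boxes, of diameter at most $6=6C_2\sigma d\Lambda$.

Let $\tilde A_i=\{(x,s):0<s<u_i(x)\}$. Apply the isomorphism theorem for atomless standard measure spaces in each cube. This gives a measure-preserving bijection modulo null sets
$$\Psi_i:\tilde A_i\to A_i,\qquad|\Psi_i(x,s)-x|\le\delta.$$
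Since $L\le\sqrt d$, we may choose $\delta$, depending only on $d$, so that

$$m(x',y')\ge\tfrac12m(x,y),\qquad\pi(x')\le2\pi(x)\tag{10}$$

whenever $|x-y|\le4$, $|x'-x|\le\delta$ and $|y'-y|\le\delta$.

We need one estimate on acceptance. An increment is longer than $\ell=C_2\sigma\sqrt d\le1$ with probability at most $2^{d/2}e^{-C_2^2d/4}\le\alpha\varepsilon/2$. By (5), $L\ell\le\alpha/4$. So for $0\le h\le1$,

$$\frac1{\pi(x)}\int_{|x-y|\le1}m(x,y)h(y)\,dy\ge e^{-\alpha/4}\Big(Qh(x)-\frac{\alpha\varepsilon}2\Big).\tag{11}$$

### 3.4 The Restriction Chains

Fix $i$ and drop it from the notation. Put
$$\mathcal D(f)=\iint m(x,y)u(x)u(y)(f(x)-f(y))^2\,dx\,dy.$$

**Lemma 3.4.** *For each $f\in L^2(u\pi)$ there is a constant $\mu$ with*
$$\int(f-\mu)^2u\pi\le Cd\Lambda^4\,\mathcal D(f).$$
*Moreover, $\int m(x,y)u(y)\,dy\ge c\,\pi(x)/(d\Lambda^2)$ whenever $u(x)>0$.*

**Proof.** *Step 1: the core.* We first insert the weight $\pi$ into Lemma 3.2(ii), by a known perturbation argument (see [1]). For Lipschitz $h$ on $K$, choose $\mu$ with $\int_K(h-\mu)\sqrt\pi=0$. The Poincaré inequality for $(h-\mu)\sqrt\pi$ gives
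$$\int_K(h-\mu)^2\pi\le2C_K\int_K|\nabla h|^2\pi+\tfrac12C_KL^2\int_K(h-\mu)^2\pi.$$
By (5), $C_KL^2\le1$. Hence

$$\int_K(h-\mu)^2\pi\le\frac{C\Lambda}d\int_K|\nabla h|^2\pi.\tag{12}$$

We apply this to a local average of $f$, a standard way of passing from gradients to jumps (compare [18]). Put $\tilde q(z)=q(z)e^{-L|z|}$, so that $\pi(x)\tilde q(x-y)\le m(x,y)$. For $x\in K$,
$$\int_K\tilde q(x-y)\,dy\ge\kappa_0-L\sigma\sqrt d\ge\kappa_0/2.$$
Let $\zeta_x$ be the probability measure on $K$ with density proportional to $\tilde q(x-\cdot)$, and let $h(x)=\int f\,d\zeta_x$. For a unit vector $\theta$,
$$\partial_\theta h(x)=\int(f(y)-h(x))\,(\partial_\theta\log\tilde q)(x-y)\,\zeta_x(dy).$$
Also $\int(\partial_\theta\log\tilde q)^2\tilde q\le2\beta^2+2L^2\le4\beta^2$. By Cauchy–Schwarz,

$$(f(x)-h(x))^2+\beta^{-2}|\nabla h(x)|^2\le\frac C{\pi(x)}\int_Km(x,y)(f(x)-f(y))^2\,dy.$$

With (12) and (9), this gives a constant $\mu$ such that

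$$\int_K(f-\mu)^2\pi\le C(1+\beta^2\Lambda/d)\,\mathcal D(f)\le Cd\Lambda^3\,\mathcal D(f).\tag{13}$$

Subtracting $\mu$ from $f$, we assume $\mu=0$.

*Step 2: outside the core.* Let $D=\{v>0\}\setminus K$ and $n(x)=\pi(x)^{-1}\int m(x,y)v(y)\,dy$. We have $F=\alpha\psi+(1-\alpha)QF$, and $\psi$ vanishes on $D$. So on $D$,
$$Qv\ge QF-\varepsilon\ge\frac v{1-\alpha}+\alpha\varepsilon.$$
By (11),

$$n\ge e^{-\alpha/4}\Big(\frac v{1-\alpha}+\frac{\alpha\varepsilon}2\Big)\quad\text{on }D.\tag{14}$$

Multiply the inequality
$$f(x)^2\le(1+\alpha/2)f(y)^2+(1+2/\alpha)(f(x)-f(y))^2$$
by $v(x)m(x,y)v(y)/n(x)$, and integrate over $x\in D$ and $y\in\mathbb R^d$. Using (14) and $\int m(x,y)\,dx\le\pi(y)$, we get

$$\int_Df^2v\pi\le(1+\alpha/2)(1-\alpha)e^{\alpha/4}\int f^2v\pi+\frac C{\alpha^2\varepsilon}\mathcal D(f).$$

The first coefficient is at most $e^{-\alpha/4}\le1-\alpha/5$. Therefore
$$\frac\alpha5\int f^2v\pi\le\int_Kf^2\pi+\frac C{\alpha^2\varepsilon}\mathcal D(f).$$
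Since $1/\alpha\le C\Lambda$ and $1/\varepsilon\le Cd\Lambda$, the first assertion follows from (13) and (9). The second follows from (9), together with (14) on $D$ and the bound $\kappa_0/2$ on $K$. ∎

**Proof of Theorem 2.2(a).** Let $f\in L^2(A,\pi)$. Let $\bar f(x)$ and $\varsigma(x)^2$ be the mean and variance of $f(\Psi(x,s))$ for $s$ uniform on $(0,u(x))$. By (10),

$$\iint_{A\times A}m(x,y)(f(x)-f(y))^2\ge\tfrac12\mathcal D(\bar f)+\iint m(x,y)u(x)u(y)\varsigma(x)^2,$$

and for every constant $\mu$,

$$\int_A(f-\mu)^2\pi\le2\int\big((\bar f-\mu)^2+\varsigma^2\big)u\pi.$$

The two assertions of Lemma 3.4 bound the two terms on the right of the last display. This gives $\operatorname{Gap}(P_{[A]})\ge c/(d\Lambda^4)$. ∎

### 3.5 The Projection Chain

The matrix $\Gamma$ records the directions in which the weights $a_i$ change. Its norm can be of order one. The next lemma shows that, against slowly varying vector fields, it is only of order $1/\beta$. This is where the factor $d$ is recovered. Below, $\|\cdot\|$ is the $L^2$ norm for Lebesgue measure, with the Hilbert–Schmidt norm on matrices.

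**Lemma 3.5.** *Let $\eta=4\log(6dN)/d$. Every vector field $W\in H^1(\mathbb R^d;\mathbb R^d)$ satisfies*

$$\beta\int W^{\mathsf T}\Gamma W\le7\big(\|W\|^2+\eta\|\nabla W\|^2\big).$$

**Proof.** Since $\Gamma$ is bounded, we may assume $W\in C_c^\infty$. Write $E^2=\|W\|^2+\eta\|\nabla W\|^2$. Let
$$U(x)=-\frac1{2\beta}\log\sum_je^{-\beta|x-c_j|^2}.$$
Then $\nabla^2U=I-2\beta\Gamma$. By (6) and (4),
$$|\nabla U|=|x-\bar c|\le2,\qquad\rho^2-\frac{\log6N}\beta\le2U\le\rho^2\le1.$$
Let $\Omega=\{U<1/2-\eta\}$. On $\Omega$ we have $\rho^2\le1-\eta$.

*Step 1: $W$ has little mass on $\Omega$.* Put
$$t_j=\frac d4(1-|x-c_j|^2),\qquad h_j=(e^{t_j}-1-t_j)1_{\{t_j>0\}},\qquad h=\sum_jh_j.$$
Each $h_j$ is $C^{1,1}$. Where $t_j>0$,
$$\Delta h_j=\frac{d^2}4|x-c_j|^2e^{t_j}-\frac{d^2}2(e^{t_j}-1)\le\frac{d^2}4(1-h_j).$$
At most $N$ of the $t_j$ are positive at any point. So $\chi=h+dN$ satisfies
$$-\frac{\Delta\chi}\chi\ge\frac{d^2}4\cdot\frac{h-N}{h+dN}.$$
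The right side is at least $-d/4$ everywhere. On $\Omega$ some $t_j$ is at least $\log(6dN)$, so $h\ge3dN$ and the right side is at least $d^2/8$. Apply the classical inequality $\int(-\Delta\chi/\chi)f^2\le\int|\nabla f|^2$ to each component of $W$. This gives

$$\|W1_\Omega\|^2\le\frac2d\|W\|^2+\frac8{d^2}\|\nabla W\|^2\le\eta E^2.$$

Let $Y=W\operatorname{div}W+(W\cdot\nabla)W$. Since $\|\operatorname{div}W\|\le\|\nabla W\|\le E/\sqrt\eta$, it follows that

$$\int_\Omega|\nabla U\cdot Y|\le4E^2.\tag{15}$$

*Step 2: two identities.* For bounded Lipschitz $\varphi$, integration by parts gives

$$\int\varphi\,W^{\mathsf T}(\nabla^2U)W=-\int(W\cdot\nabla\varphi)(W\cdot\nabla U)-\int\varphi\,\nabla U\cdot Y\tag{16}$$

and
$$\int\nabla\varphi\cdot Y=2\int(W\cdot\nabla\varphi)\operatorname{div}W+\int\varphi\big[(\operatorname{div}W)^2-\operatorname{tr}((\nabla W)^2)\big].$$
The second identity implies

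$$\Big|\int\nabla\varphi\cdot Y\Big|\le\frac{2E}{\sqrt\eta}\|W\cdot\nabla\varphi\|+2\|\varphi\|_\infty\|\nabla W\|^2.\tag{17}$$

*Step 3: truncation.* Let $U_0=\max\{U-1/2,-\eta\}$, which takes values in $[-\eta,0]$. Then $\nabla U_0=1_{\Omega^c}\nabla U$ almost everywhere. Put $X=\|W\cdot\nabla U_0\|$.

Take $\varphi=U_0$ in (16). Since $\nabla^2U\le I$ and $U_0\nabla U=\nabla(U_0^2/2)-\eta1_\Omega\nabla U$, the bounds (15) and (17) give
$$X^2\le\eta\|W\|^2+2\sqrt\eta\,EX+\eta^2\|\nabla W\|^2+4\eta E^2=2\sqrt\eta\,EX+5\eta E^2.$$
So $X\le4\sqrt\eta\,E$.

Finally take $\varphi=1$ in (16), and write $\nabla U=\nabla U_0+1_\Omega\nabla U$. Then

$$2\beta\int W^{\mathsf T}\Gamma W=\|W\|^2+\int\nabla U\cdot Y\le\|W\|^2+8E^2+2\eta\|\nabla W\|^2+4E^2\le14E^2.\qquad∎$$

**Proof of Theorem 2.2(b).** We may assume $C_\pi<\infty$. A one-dimensional marginal of $\pi$ has $L$-Lipschitz log-density. So its density is at most $L/2$, and its variance is at least $1/(3L^2)$. Testing with truncations of a coordinate gives

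$$3L^2C_\pi\ge1.\tag{18}$$

Let $g$ take the value $g_i$ on $A_i$. By truncation it suffices to treat bounded $g$. Put
$$\bar g=\sum_iu_ig_i,\qquad\mathcal V=\sum_iu_i(g_i-\bar g)^2.$$
For every $j$ we have $\sum_iu_i(x)(g_i-g_j)^2\ge\mathcal V(x)$. By (10) and (11),

$$\iint m(x,y)(g(x)-g(y))^2\ge\frac12\iint_{|x-y|\le1}m(x,y)\sum_{i,j}u_i(x)u_j(y)(g_i-g_j)^2\ge c\int\mathcal V\pi.\tag{19}$$

We interpolate $g$ by the bounded Lipschitz function $G=\sum_iw_ig_i/\sum_iw_i$. Let $\mu=\int G\pi$. By (8) and (9),
$$\sum_iw_i(g_i-G)^2\le2\mathcal V,\qquad(G-\bar g)^2\le40\mathcal V.$$
With (10), this gives

$$\operatorname{Var}_\pi g\le2\int\big(\mathcal V+(\bar g-\mu)^2\big)\pi\le C\int\mathcal V\pi+4\operatorname{Var}_\pi G.\tag{20}$$

For $\theta\in\mathbb R^d$, with the convention $0/0=0$, Cauchy–Schwarz gives

$$\sum_i\frac{(\partial_\theta w_i)^2}{w_i}\le\sum_i\frac{(\partial_\theta F_i)^2}{F_i}\le\nu*\sum_i\frac{(\partial_\theta\psi_i)^2}{\psi_i}\le16\,\nu*\sum_i(\partial_\theta a_i)^2\le64\beta^2\,\theta^{\mathsf T}(\nu*\Gamma)\theta.$$

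Since $\partial_\theta G=\sum_i(\partial_\theta w_i)(g_i-G)/\sum_iw_i$, we conclude that

$$(\theta\cdot\nabla G)^2\le C\beta^2\,\mathcal V\;\theta^{\mathsf T}(\nu*\Gamma)\theta.\tag{21}$$

We now bound $\operatorname{Var}_\pi G$ by duality. Let $\mathcal H$ be the closure in $L^2$ of the fields $\sqrt\pi\,\nabla f$, with $f$ bounded and Lipschitz. By the Poincaré inequality and the Riesz representation theorem, there is a $W\in\mathcal H$ such that

$$\int W\cdot\sqrt\pi\,\nabla f=\operatorname{Cov}_\pi(f,G)\ \text{ for all such }f,\qquad\|W\|^2\le C_\pi\operatorname{Var}_\pi G.\tag{22}$$

Put $b=\frac12\nabla\log\pi$, so that $|b|\le L/2$. In the sense of distributions,
$$-\operatorname{div}W=b\cdot W+\sqrt\pi\,(G-\mu),\qquad\partial_kW_l-\partial_lW_k=b_kW_l-b_lW_k.$$
The first equation is (22) with $f=\varphi/\sqrt\pi$, for $\varphi\in C_c^\infty$. The second holds for each field $\sqrt\pi\,\nabla f$ and passes to $L^2$ limits. By Plancherel's theorem and (18), $W\in H^1$ and

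$$\|\nabla W\|^2=\|\operatorname{div}W\|^2+\sum_{k<l}\|\partial_kW_l-\partial_lW_k\|^2\le2\operatorname{Var}_\pi G+L^2\|W\|^2\le7L^2C_\pi\operatorname{Var}_\pi G.$$

By (5), $\eta L^2\le C$. Applying Lemma 3.5 to the translates of $W$ and averaging over $\nu$, we get
$$\beta\int W^{\mathsf T}(\nu*\Gamma)W\le C\,C_\pi\operatorname{Var}_\pi G.$$
Now take $f=G$ in (22), and use (21) with $\theta=W(x)$. By Cauchy–Schwarz,

$$(\operatorname{Var}_\pi G)^2\le C\beta^2\int W^{\mathsf T}(\nu*\Gamma)W\int\mathcal V\pi\le C\beta\,C_\pi\operatorname{Var}_\pi G\int\mathcal V\pi.$$

By (5) and (18), $\beta C_\pi\ge1$. So (20) yields $\operatorname{Var}_\pi g\le C\beta C_\pi\int\mathcal V\pi$. With (19),
$$\bar\lambda\ge\frac c{\beta C_\pi}=c\,\beta\,\frac{\sigma^2}{C_\pi},$$
which is (b). ∎

### 3.6 The Upper Bound

**Proof of Theorem 2.2(c).** Let $f$ be bounded and Lipschitz. For $0\le s\le1$ we have $m(x,x+z)\le q(z)e^{L|z|}\pi(x+sz)$. For almost all $(x,z)$,
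$$(f(x+z)-f(x))^2\le\int_0^1(z\cdot\nabla f(x+sz))^2\,ds.$$
By spherical symmetry, and since $L\sigma\sqrt d\le1$,

$$\iint m(x,y)(f(x)-f(y))^2\le\frac{\sigma^2}d\,\mathbb E\big[|Z|^2e^{L\sigma|Z|}\big]\int|\nabla f|^2\pi\le C\sigma^2\int|\nabla f|^2\pi.$$

This proves (c). The last assertion of the theorem follows from (a)–(c), because both decomposition bounds are at least $\lambda\bar\lambda/5$. ∎

## 4 Examples

In this section the increments are $N(0,\sigma^2I)$, with $\sigma>0$ arbitrary.

### 4.1 Boxes and Small Pieces

**Proposition 4.1.** *For any target, if some piece is a box, then $\lambda\le2^{-d}$. If some piece has diameter at most $D$, then*

$$\lambda\le e^{-d/16}+\exp\Big(-\frac{\sigma^2d^2}{32D^2}\Big).$$

**Proof.** At a corner $x$ of a box $A$ we have $Q(x,A)\le2^{-d}$. Continuity and (1) give the first claim.

For the second, fix $a\in A$ and let $R\le D$ be the essential supremum of $|x-a|$ on $A$. By (1) and continuity, $\lambda$ is at most the probability that a proposal from the boundary of $B(a,R)$ stays in that ball. This probability is
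$$\mathbb P(2RZ_1+\sigma|Z|^2\le0)\le\mathbb P(|Z|^2\le d/2)+\mathbb P\big(Z_1\le-\sigma d/(4D)\big).$$
Standard tail bounds finish the proof. ∎

**Remark.** For large $d$, a polynomial lower bound on $\lambda$ thus requires diameters of order at least $\sigma d/\sqrt{\log d}$. The diameter in Theorem 2.2 is therefore optimal up to a factor $O(\Lambda^{3/2})$. By Theorem 2.1, its restriction gap is optimal up to a factor $O(\Lambda^4)$.

### 4.2 Exponential Targets

The two-sided exponential target discussed in [11] has two natural versions in $\mathbb R^d$.

For $\pi(x)=2^{-d}e^{-\sum_k|x_k|}$ we have $L=\sqrt d$ and $C_\pi=4$. Take $\sigma=c/(d\Lambda^{3/2})$. With the partition of Theorem 2.2, both decomposition bounds are at least $c/(d^2\Lambda^6)$, while $\operatorname{Gap}(P)\le C/(d^2\Lambda^3)$. With boxes of any sizes, both bounds are at most $2^{-d}$.

For $\pi(x)\propto e^{-L|x|}$, the acceptance probability at the origin is $\mathbb Ee^{-L\sigma|Z|}$. By (1) and continuity, every partition has
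$$\lambda\le e^{-d/16}+e^{-L\sigma\sqrt{d/2}}.$$
So for large $d$, the conclusion of Theorem 2.2(a) fails for every partition once $\sigma L\ge Cd^{-1/2}\Lambda$. Condition (3) is therefore optimal for that conclusion up to a factor $O(\Lambda^{5/2})$.

### 4.3 Comparison of the Two Bounds

**Proposition 4.2.** *Let $d\ge3$, and suppose the rejection probability of $P$ is everywhere at most $1/12$. Then $P$ is positive semidefinite, and every bounded partition with $\lambda\bar\lambda>0$ satisfies*

$$\delta_{\rm JSTV}<\tfrac12\lambda\bar\lambda\le\operatorname{Gap}(P).$$

**Proof.** The kernel $m$ is a product of two positive semidefinite kernels, and rejections add a nonnegative multiplication operator. So $P$ is positive semidefinite, which gives the second inequality. By Theorem 2.1, $\gamma\ge3/4-1/12=2/3$. Hence $3\gamma+\bar\lambda>2$, which gives the first. ∎

**Remark.** The hypothesis holds if $\log\pi$ is $L$-Lipschitz and $\sigma L\sqrt d\le1/12$. On the line, Madras and Yuen [11] found that the bound of Jerrum et al. is usually the better one for random walk proposals. Their example in the other direction, which uses the constant $1/3$, is strongly periodic. Under the hypothesis of Proposition 4.2, the original Martin–Randall bound with constant $1/2$ is better for every bounded partition that gives a nonzero bound, and no periodicity is involved.
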